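# Does It Matter Where the ReLU Goes in a Deep Residual Network? — A Reflected Random Walk Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural tangent kernel (NTK) predictor of a ReLU feedforward network becomes trivial as the depth grows. The same happens to pre-activation residual networks when their branches are not scaled down with the depth. We ask what happens when the ReLU comes after the addition, as in the original residual network. Each neuron then performs a reflected random walk, from which we compute the NTK. For every fixed branch scale, the normalized NTK converges exponentially fast to the constant 1, rather than polynomially to 1/4, and we identify the exact rate. The predictor nevertheless survives. Apart from its constant mode, the rescaled NTK is equivalent to a Sobolev kernel uniformly in the depth. Kernel regression therefore has a depth-independent error bound and a nontrivial infinite-depth limit.

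## 1 Introduction

Residual networks (ResNets) come in two standard forms. The original design [2] applies a ReLU $\sigma_0$ after adding the branch to the skip connection, and the later design [3] does not:

$$x_\ell=\sigma_0\big(x_{\ell-1}+\alpha F_\ell(x_{\ell-1})\big)\quad\text{(post-activation)},\tag{1}$$

$$x_\ell=x_{\ell-1}+\alpha F_\ell(x_{\ell-1})\quad\text{(pre-activation)}.\tag{2}$$

Huang, Wang, Tao and Zhao [1] compare (2) with feedforward networks (FFNets) by sending the width and then the depth $L$ to infinity. The normalized NTK of the FFNet tends to $1/4$ off the diagonal, so its predictor becomes constant on unseen inputs. The NTK of (2) with $\alpha=1/L$ stays informative.

Later work attributes this advantage to the scaling. With $\alpha$ fixed, pre-activation ResNets degenerate as FFNets do [4, 5, 6]. In particular, Yu et al. [6] obtain the limit $1/4$ for every constant $\alpha$, and prove generalization bounds for $\alpha=L^{-\gamma}$ with $1/2<\gamma\le1$.

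These analyses do not cover (1), whose hidden units are not Gaussian even before the ReLU is applied. The version of (1) with a linear branch is used in optimization theory with small $\alpha$ [8], and [1] regards it as a rewritten FFNet. This suggests a question: *on which side of the dichotomy of [1] does the post-activation ResNet fall?*

We show that it has a third kind of behavior.

| Network | Limiting NTK off the diagonal | Limiting predictor off the sample |
|---|---|---|
| FFNet [1] | $1/4$ | constant |
| (2), $\alpha$ fixed [6] | $1/4$ | constant |
| (2), $\alpha=1/L$ [1] | one-layer NTK | nontrivial |
| (1), any fixed $\alpha$ (this paper) | $1$, exponentially fast | nontrivial, with a depth-free error bound |

With the ReLU after the addition, the skip connection alone preserves generalization. No depth-dependent scaling is needed.

The closest earlier results concern the *ordered phase* of FFNets with biases. There, Jacot et al. [9] bound the distance from the NTK to a constant, and Xiao et al. [5] find that the predictor keeps a data-dependent limit. Bias-free ReLU FFNets have no ordered phase. We prove that the skip connection in (1) always creates one, and we determine the order of every eigenvalue uniformly in the depth. At fixed depth, Sobolev-type spectra are known for FFNets [10, 11] and for (2) [7].

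**Notations.** Inputs $x,\tilde x$ lie on $\mathbb S^{D-1}$ with $D\ge2$, and $\rho=x^\top\tilde x$. A tilde marks quantities computed from $\tilde x$. We write $\sigma_0(z)=z_+=\max(z,0)$, and $\varphi$ for the standard normal density. Constants $c,C>0$ and $\beta\in(0,1)$ may depend on $\alpha$ and $D$ and may change between lines. They never depend on the depth, the inputs or the sample. The symbol $\asymp$ means equality up to such constants.

## 2 Background

**Post-Activation Networks.** Let $x_0=\sqrt{2/m}\,\sigma_0(Ax)\in\mathbb R^m$, apply (1) for $\ell=1,\dots,L$, and output $f(x)=v^\top x_L$. We treat both the linear branch and the two-layer branch of [1]:

$$F_\ell(z)=m^{-1/2}W_\ell z\qquad\text{or}\qquad F_\ell(z)=m^{-1/2}V_\ell\,\sigma_0\big(\sqrt{2/m}\,W_\ell z\big).$$

All weights are independent standard Gaussians. As in [1], the trained parameters $\theta$ are the branch matrices.

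**Dual Activations.** The duals of the normalized ReLU and its derivative are

$$\hat\sigma(u)=\frac{\sqrt{1-u^2}+(\pi-\arccos u)u}{\pi},\qquad \hat\sigma'(u)=1-\frac{\arccos u}{\pi}.$$

Let $g$ and $h$ be the Gaussian process (GP) kernel and the NTK of one branch. For the linear branch, $g(u)=h(u)=u$. For the two-layer branch, $g=\hat\sigma$ and $h(u)=\hat\sigma(u)+u\hat\sigma'(u)$.

In both cases $g$ and $h$ have nonnegative Taylor coefficients, $g(1)=g'(1)=1$, and $g(u)\ge u$. Also $g'\ge1/2$ on $[0,1]$. Both $1-g'(u)$ and $h(1)-h(u)$, divided by $\sqrt{1-u}$, are bounded and converge as $u\uparrow1$.

**Sobolev Space.** Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$. The space $\mathcal H=H^{D/2}(\mathbb S^{D-1})$ has norm $\|f\|_{\mathcal H}^2=\sum_j(1+j)^D\|\Pi_jf\|_{L^2}^2$.

## 3 Neural Tangent Kernels of Post-Activation Networks

Set $X_{-1}=\tilde X_{-1}=0$, $s_0=\sqrt2$ and $r_0=\rho$. For $k\ge0$, let $(Z_k,\tilde Z_k)$ be standard normals with correlation $r_k$, independent across $k$. Define

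$$X_k=(X_{k-1}+s_kZ_k)_+,\qquad \tilde X_k=(\tilde X_{k-1}+s_k\tilde Z_k)_+,$$

$$q_k=\mathbb EX_k^2,\qquad K_k=\mathbb E[X_k\tilde X_k]/q_k,\qquad s_{k+1}=\alpha\sqrt{q_k},\qquad r_{k+1}=g(K_k).$$

This is Lindley's reflected walk [13], with step sizes set by its own second moment.

The *age* $T_k$ is the number of consecutive positive terms at the start of $X_k,X_{k-1},\dots,X_{-1}$. For $1\le n\le k+1$ put

$$b_{k,n}=\frac{s_{k+1-n}}{\sqrt{q_k}},\qquad a_{k,n}(\rho)=b_{k,n}^2\,\mathbb P(T_k\ge n,\ \tilde T_k\ge n),\qquad \bar a_{k,n}=a_{k,n}(1).$$

These quantities are zero for $n>k+1$.

**Proposition 1.** *As $m\to\infty$, almost surely $\langle x_L,\tilde x_L\rangle\to q_LK_L(\rho)$ and $\langle\nabla_\theta f,\nabla_\theta\tilde f\rangle\to q_L\Theta_L(\rho)$, where $\Theta_0=0$ and*

$$\Theta_k=\sum_{n=1}^k a_{k,n}\big[h(K_{k-n})+g'(K_{k-n})\,\Theta_{k-n}\big].\tag{3}$$

The proof is in Appendix A. The recursion involves all earlier layers because a gradient follows the skip path for as long as the neuron has stayed active. We write $\overline\Omega_L=\Theta_L/\Theta_L(1)$ for the normalized NTK.

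## 4 Post-Activation vs. Pre-Activation Networks

The scale $\alpha>0$ is fixed until Section 4.4.

### 4.1 The Limiting GP Kernel

Let $\xi_1,\xi_2,\dots$ be independent standard normals. For $R>1$ put

$$b_n=\alpha R^{-n},\qquad S_n=\sum_{i\le n}b_i\xi_i,\qquad Y=\sup_{n\ge0}S_n.$$

Exactly one $R$ gives $\mathbb EY^2=1$, and the supremum is attained at a unique finite index $T$ (Lemma 2). With this $R$, define

$$\bar a_n=b_n^2\,\mathbb P(T\ge n),\qquad G(z)=\sum_{n\ge1}\bar a_nz^{-n}.$$

Finally, let $\mu_{-1}=1$, $\mu_k=\sum_n\bar a_{k,n}\mu_{k-n}$ and $\varepsilon_k=\sqrt{\mu_k}$. None of these objects depends on the choice of branch.

**Theorem 1.** *The equation $G(\lambda)=1$ has a unique positive root. It satisfies $\lambda<1$, and $\mu_{L+1}/\mu_L\to\lambda$. For all $L$ and $\rho$,*

$$c(1-\rho)\le\frac{1-K_L(\rho)}{\mu_L}\le1-\rho,$$

*and the middle term converges to a limit $\Phi(\rho)$. As $\alpha\to0$,*

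$$\lambda=1-(1-\kappa)\alpha^2+o(\alpha^2),$$

*where $\kappa\approx0.209$ is the root in $(0,1)$ of $\ \kappa+\dfrac{\Gamma(\kappa+1/2)}{\sqrt\pi\,\Gamma(\kappa+1)}=1$.*

*Proof Sketch.* To first order, $1-K_k$ solves the renewal equation that defines $\mu_k$. Its limiting total mass is $G(1)=\mathbb E\|\nabla Y\|^2$. A single ReLU of a Gaussian satisfies $\mathbb E\|\nabla Y\|^2=\mathbb EY^2$, which is why FFNets are critical. The maximum of a walk also has kinks where $Y>0$, and these make the mass strictly less than one. Appendix B gives the full proof. ∎

### 4.2 The Limiting NTK

**Theorem 2.** *For all $L\ge1$ and $\rho\in[-1,1]$,*

$$1-\overline\Omega_L(\rho)\asymp\varepsilon_L\sqrt{1-\rho}.$$

*There is a constant $C_*>0$ such that*

$$\Lambda_L(\rho):=\frac{1-\overline\Omega_L(\rho)}{\varepsilon_L}\longrightarrow\Lambda(\rho):=C_*\sqrt{\Phi(\rho)}.$$

*The eigenvalue of $\overline\Omega_L$ on harmonics of degree $j$ is $\asymp1$ for $j=0$ and $\asymp\varepsilon_L\,j^{-D}$ for $j\ge1$, uniformly in $L$ and $j$.*

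The proof is in Appendix C. Since $\varepsilon_L=\lambda^{L/2+o(L)}$, this kernel reaches its limit much faster than that of an FFNet. However, depth shrinks all nonconstant modes by a common factor, and kernel interpolation is invariant under rescaling.

### 4.3 The Limiting Predictor

Take distinct inputs $x^{(1)},\dots,x^{(N)}$ with labels $y_i=f^*(x^{(i)})+\text{noise}$. The noise terms are uncorrelated and centered, with variance at most $\nu^2$. Let $\hat f_L$ be kernel regression with $\overline\Omega_L$, with $\nu^2\varepsilon_L$ added to the diagonal of the Gram matrix. For $\nu=0$ this is the NTK interpolant. Let $d_j(x)$ be the distance from $x$ to its $j$-th nearest training input.

**Theorem 3.** *If $\|f^*\|_{\mathcal H}\le1$, then for every depth $L\ge1$ and every $x$,*

$$\mathbb E\big|\hat f_L(x)-f^*(x)\big|^2\le C\min_{1\le j\le N}\Big(d_j(x)+\frac{\nu^2}{j}\Big).\tag{4}$$

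*As $L\to\infty$, $\hat f_L(x)\to u_0-\sum_iu_i\Lambda(x^\top x^{(i)})$, where $(u_0,u)$ is the unique solution of*

$$(\nu^2I-\mathbf\Lambda)u+u_0\mathbf 1=y,\qquad\mathbf 1^\top u=0,\tag{5}$$

*and $\mathbf\Lambda$ is the matrix of $\Lambda$ on the sample.*

The proof is in Appendix D. The limit is ordinary kriging with a variogram $\Lambda\asymp\|x-\tilde x\|$, as in flat limits of radial basis interpolation [19].

For uniformly sampled inputs and fixed $\nu$, (4) gives mean squared error $O(N^{-1/D})$ however fast $L$ grows with $N$. By contrast, the interpolants of the FFNet and of (2) with the same $\alpha$ converge off the sample to the constant $\sum_iy_i/(N+3)$. This follows from their limiting kernel [1, 6].

The theorem allows arbitrarily large $\alpha$. With the linear branch, (1) is then, up to scale, an FFNet with weights $m^{-1/2}W_\ell+\alpha^{-1}I$. Thus adding any positive multiple of the identity at initialization changes the infinite-depth predictor from a constant to one that generalizes.

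### 4.4 Scaled Branches

Under the scaling of [1], the kernel itself has a nontrivial limit.

**Proposition 2.** *Let $\alpha=L^{-\gamma}$ with $\gamma>1/2$. Let $\tau,\tilde\tau$ be the maximizers on $[0,1]$ of two Brownian motions with correlation $g(\hat\sigma(\rho))$. Then*

$$\overline\Omega_L(\rho)\longrightarrow\frac{2\,h(\hat\sigma(\rho))}{3\,h(1)}\Big(1+\hat\sigma'(\rho)\,\mathbb E\min(\tau,\tilde\tau)\Big).$$

The proof is in Appendix E.

## 5 Discussion

The limiting NTK alone does not decide whether a very deep network generalizes. The constant kernel $1$ is more degenerate than the FFNet limit, yet the kernels approaching it satisfy (4) at every depth.

This comes at a cost in conditioning. For a fixed sample with $N\ge2$, the Gram matrix has condition number of order $1/\varepsilon_L$. Kernel gradient descent therefore slows down exponentially with the depth, and the ridge must shrink accordingly. This is the trade-off described in [5] for the ordered phase.

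Our results concern the kernel predictor, with the width sent to infinity first. We do not analyze finite-width training or batch normalization, and we report no experiments. The constants depend on $\alpha$, so the scalings $0<\gamma\le1/2$ remain open.

## A Proof of Proposition 1

We use the Master Theorem of [12]. It applies to networks built from Gaussian matrices and polynomially bounded coordinatewise maps, provided the readout $v$ is centered, independent and used nowhere else. It says that coordinate averages of polynomially bounded functions of the forward and backward vectors converge almost surely to expectations computed by two rules.

- Each product $m^{-1/2}Wz$ is replaced by a centered Gaussian. Two products by the same matrix have covariance $\lim z^\top z'/m$.
- Products by different matrices are independent of each other and of $(v,Ax,A\tilde x)$. Here $W$ and $W^\top$ count as different matrices.

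In the forward pass, these rules turn the coordinates of $\sqrt m\,(x_k,\tilde x_k)$ into $(X_k,\tilde X_k)$.

Let $\delta_j$ be the gradient of $f$ with respect to the argument of the $j$-th outer ReLU, and let $D_j$ be that ReLU's diagonal gate matrix. Put $\eta_L=v$ and $\eta_k=\alpha F_{k+1}'(x_k)^\top\delta_{k+1}$ for $k<L$. The chain rule gives

$$\delta_j=\sum_{k=j}^LD_j\cdots D_k\,\eta_k.$$

In the limit, the pairs $(\eta_k,\tilde\eta_k)$ are centered, mutually independent and independent of the forward variables. Write $P_{j,k}=\mathbb P(X_i,\tilde X_i>0\text{ for }j\le i\le k)$. Then $B_j=\lim\delta_j^\top\tilde\delta_j/m$ satisfies

$$B_j=P_{j,L}+\alpha^2\sum_{k=j}^{L-1}P_{j,k}\,g'(K_k)B_{k+1}.$$

Branch $j$ contributes $s_j^2h(K_{j-1})B_j$ to the limiting NTK $\Omega_L$.

Iterating the recursion expresses $B_j$ as a sum over partitions of $\{j,\dots,L\}$ into intervals. Grouping the terms of $\Omega_L$ by the last interval gives

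$$\Omega_L=\sum_{j=1}^LP_{j,L}\big[s_j^2h(K_{j-1})+\alpha^2g'(K_{j-1})\Omega_{j-1}\big],\qquad\Omega_0=0.$$

Dividing by $q_L$ and setting $n=L+1-j$ gives (3). ∎

## B Proof of Theorem 1

### B.1 Notation and Main Idea

At layer $k$, reverse time by writing $\xi_n=Z_{k+1-n}$ and $S^k_i=\sum_{n\le i}b_{k,n}\xi_n$. Unrolling the reflection gives

$$X_{k-i}/\sqrt{q_k}=\max_{l\ge i}(S^k_l-S^k_i),\qquad0\le i\le k+1.\tag{6}$$

Hence $T_k$ is the first maximizer of $S^k$. Only distributions matter, so we use one sequence $(\xi_n)$ for all $k$.

Put $K_{-1}=\rho$ and $e_k=1-K_k$. By Mehler's formula, $K_k$ and $a_{k,n}$ are power series with nonnegative coefficients in $(r_0,\dots,r_k)$. Gaussian interpolation (Price's theorem), applied to the Lipschitz function $\max_iS_i^k$, gives

$$\partial K_k/\partial r_{k+1-n}=a_{k,n}\in[0,\bar a_{k,n}].$$

Since $0\le g'\le1$, induction and the chain rule yield

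$$0\le K_k'(\rho)\le\mu_k,\qquad e_k\le\mu_k(1-\rho).\tag{7}$$

We first find the decay of $\mu_k$, and then show that (7) is sharp up to a constant. In the branching-process view of compositional kernels [14], the result is an analogue of Yaglom's subcritical limit theorem.

### B.2 Lemmas

Part (a) of the first lemma is a variant of Copson's theorem [15].

**Lemma 1.** *Let $0\le w_{k,n}\le C\beta^n$.*

*(a) Suppose $\sum_nw_{k,n}=1$ and $w_{k,1}\ge c$. Let $(y_k)_{k\in\mathbb Z}$ be bounded, with $y_k\ge\sum_nw_{k,n}y_{k-n}$ for $k\ge1$. Then $y_k$ converges as $k\to\infty$. If also $y\ge0$, then $y_k\ge c'y_0$ for all $k\ge0$, with $c'>0$.*

*(b) Suppose $w_{k,n}\to w_n$ with $\sum_nw_n<1$. Let $y_0=0$ and $y_k=u_k+\sum_{n\le k}w_{k,n}y_{k-n}$. Then $\sup|y_k|\le C'\sup|u_k|$, and the same $C'$ works for all smaller nonnegative weights. If $u_k\to u$, then $y_k\to u/(1-\sum_nw_n)$.*

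*Proof.* (a) Start a Markov chain at $k\ge i\ge0$, jumping from $l$ to $l-n$ with probability $w_{l,n}$. Let $J$ be its first position in $(-\infty,i]$. Then $y_k\ge\mathbb Ey_J$. Each site is visited at most once, so

$$\mathbb P(J<i-d)\le\sum_{l>i}\ \sum_{n>l-i+d}C\beta^n\le C''\beta^d.$$

Choose $d_0$ with $C''\beta^{d_0}\le1/2$. Applying the estimate at level $i+d_0$ shows that the chain visits $[i,i+d_0]$ with probability at least $1/2$. Unit steps from there give $\mathbb P(J=i)\ge c':=c^{d_0}/2$. Taking $i=0$ proves the lower bound.

For convergence, subtract a constant so that $\liminf y_k=0$. If $y_i>0$, the two estimates give $y_k\ge c'y_i-o(1)$ for all $k\ge i$, where $o(1)$ refers to $i\to\infty$. Hence $\limsup y_i\le0$.

(b) For large $k$, $\sum_nw_{k,n}\le1-c$, so the bound follows by induction. The limit follows by taking upper and lower limits in the recursion. ∎

**Lemma 2.** *The number $R$ and the index $T$ are well defined, $\mathbb P(T=0)>0$, and $G(1)<1$. The sequence $s_kR^{-k}$ has a positive finite limit. Moreover, $b_{k,n}\le CR^{-n}$, $b_{k,n}\to b_n$, $T_k\to T$ almost surely, and $\bar a_{k,n}\to\bar a_n$.*

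*Proof.* For a summable sequence $t$, let

$$\|t\|_*=\Big\|\sup_{n\ge0}\sum_{i\le n}t_i\xi_i\Big\|_{L^2}.$$

This is a norm that is even in each coordinate, and hence nondecreasing in each $|t_i|$. Comparison with the full sum and Lévy's inequality give $\|t\|_2/\sqrt2\le\|t\|_*\le\|t\|_2$. Therefore $R\mapsto\|(\alpha R^{-n})_n\|_*$ decreases continuously and strictly from $\infty$ to $0$, which determines $R$.

The sequence $R^n(S_\infty-S_n)$ is stationary and ergodic, so it is negative infinitely often. Thus every $\sup_{i\ge n}S_i$ exceeds $S_\infty$ and is attained at a finite index. Ties have probability zero. Taking $\xi_1$ sufficiently negative shows that $\mathbb P(T=0)>0$.

Define $\pi_n=b_n\mathbb E[\xi_nY1_{\{T\ge n\}}]$. Then $\pi_n\le b_n$ and $\sum_n\pi_n=\mathbb EY^2=1$. Condition on all variables except $\xi_n$, and set

$$U=\max_{i<n}S_i\ge0,\qquad H=\sup_{i\ge n}S_i-b_n\xi_n,\qquad z=(U-H)/b_n.$$

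The event $T\ge n$ is the event $\xi_n>z$, and on it $Y=b_n\xi_n+H$. Integration by parts gives

$$\pi_n=\bar a_n+b_n\,\mathbb E[U\varphi(z)].$$

The last term is nonnegative, and it is positive for $n=2$. Summing over $n$ proves $G(1)<1$.

Now put $t_k=s_kR^{-k}$, with $t_k=0$ for $k<0$. By (6), $t_k=\|(b_nt_{k-n})_n\|_*$ for $k\ge1$. Monotonicity gives $t_k\le t_0$. Evaluating the supremum at $T$ and applying Cauchy–Schwarz gives

$$t_k\ge\mathbb E\Big[Y\sum_{n\le T}b_nt_{k-n}\xi_n\Big]=\sum_n\pi_nt_{k-n}.$$

By Lemma 1(a), $t_k$ is bounded away from zero for $k\ge0$ and converges.

The claims about $b_{k,n}=b_nt_{k+1-n}/t_{k+1}$ follow. They imply that $S^k\to S$ uniformly, almost surely. Hence $T_k=T$ for large $k$, and $\bar a_{k,n}\to\bar a_n$. ∎

The next lemma expresses a persistence exponent as an eigenvalue, as in [16].

**Lemma 3.** *There is $\lambda_0\ge R^{-3}$ such that $\bar a_n\ge c\lambda_0^n$, and $\bar a_{k,n}\le C(\lambda_1)\lambda_1^n$ for every $\lambda_1>\lambda_0$.*

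*Proof.* On $L^2(\varphi)$, define $O_tu(x)=\mathbb Eu(tx+\sqrt{1-t^2}\,\xi_1)$ and $Q_t=1_+O_t1_+$, where $1_+$ is the indicator of $(0,\infty)$. The operator $O_t$ has eigenvalues $t^i$ in the Hermite basis. Thus $Q_t$ is compact, positive semidefinite and norm-continuous in $t\in(0,1)$.

Put $Q=Q_{1/R}$ and $\lambda_0=\|Q\|/R^2$. For $u(x)=x_+$, Jensen's inequality gives $Qu\ge u/R$. Hence $\lambda_0\ge R^{-3}$.

Let $\hat Z_i$ be $\sum_{l\le i}s_lZ_l$ divided by its standard deviation. This is a Gaussian Markov chain. By Lemma 2, the correlation $\theta_i$ of $\hat Z_{i-1}$ and $\hat Z_i$ tends to $1/R$. With $j=k+1-n$, set

$$p=\mathbb P(\hat Z_j,\dots,\hat Z_k>0)=\langle1_+,Q_{\theta_{j+1}}\cdots Q_{\theta_k}1_+\rangle.$$

We claim that $p\le\mathbb P(T_k\ge n)\le2p$. The first inequality holds because $X_i\ge\sum_{l\le i}s_lZ_l$. For the second, Lévy's inequality gives $\mathbb P(X_j>t)\le2\mathbb P(\sum_{l\le j}s_lZ_l>t)$ for $t\ge0$. The probability of being positive from time $j$ to time $k$ is a nondecreasing function of the value at time $j$, and vanishes at $0$. Integrating the tail bound proves the claim.

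Consequently $\mathbb P(T_k\ge n)\le\prod_{i=j+1}^k\|Q_{\theta_i}\|$, which gives the upper bound on $\bar a_{k,n}$.

Letting $k\to\infty$ also gives $\mathbb P(T\ge n)\ge\langle1_+,Q^{n-1}1_+\rangle$. Since $Q$ preserves positivity, it has a nonnegative top eigenfunction. This eigenfunction is not orthogonal to $1_+$, so the right side is at least $c\|Q\|^{n-1}$. ∎

It follows that $G$ is infinite on $(0,\lambda_0]$ and decreases continuously from $\infty$ to $0$ on $(\lambda_0,\infty)$. Since $G(1)<1$, the root $\lambda$ exists, is unique and lies in $(\lambda_0,1)$. From now on fix $\lambda_0<\lambda_1<\lambda_2<\lambda$.

**Lemma 4.** *We have $\mu_{k-n}\le C\lambda_2^{-n}\mu_k$ and $\mu_{k+1}/\mu_k\to\lambda$. The weights $w_{k,n}=\bar a_{k,n}\mu_{k-n}/\mu_k$ satisfy the hypotheses of Lemma 1(a).*

*Proof.* Since $G(\lambda_2)>1$, there is $d$ such that $\sum_{n\le d}\bar a_{k,n}\lambda_2^{-n}\ge1$ for all large $k$. For these $k$, the sequence $y_k=\mu_k\lambda_2^{-k}$ satisfies $y_k\ge\min(y_{k-1},\dots,y_{k-d})$. For every $k$ it satisfies $y_k\ge cy_{k-1}$, because $\bar a_{k,1}\ge b_{k,1}^2/2\ge c$. Together these give $y_k\ge c'y_j$ for all $k\ge j$, which is the first claim.

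Lemma 3 now gives $\omega_k:=\mu_{k+1}/\mu_k\asymp1$, and the claims about $w_{k,n}$ follow.

For the limit we follow the argument of [17]. Dominated convergence gives

$$\omega_k-\sum_nw_{k,n}\omega_{k-n}=\sum_n(\bar a_{k+1,n}-\bar a_{k,n})\frac{\mu_{k+1-n}}{\mu_k}\longrightarrow0.$$

Let $\omega=\limsup\omega_k$. Then $\omega_k\le w_{k,1}\omega_{k-1}+(1-w_{k,1})\omega+o(1)$. Along a subsequence with $\omega_k\to\omega$, this forces $\omega_{k-1}\to\omega$, and inductively $\omega_{k-n}\to\omega$ for each $n$. Passing to the limit in $\sum_nw_{k,n}=1$ gives $G(\omega)=1$. The same argument applies to the lower limit. ∎

**Lemma 5.** *If $n\le k$ or $\rho\ge0$, then*

$$0\le\bar a_{k,n}-a_{k,n}\le CR^{-n/2}\varepsilon_k\sqrt{1-\rho}.$$

*Proof.* We may assume $n\le k+1$. By (6), $T_k\ge n$ holds exactly when $M>0$, where

$$M=\max_{i\ge n}S_i^k-\max_{i<n}S_i^k=\frac{X_{k-n}}{\sqrt{q_k}}+\min_{i<n}(S_n^k-S_i^k).$$

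The variable $M^\circ=M-b_{k,n}\xi_n$ does not involve $\xi_n$. Hence $\zeta=b_{k,n}(\xi_n+\tilde\xi_n)/2$ is independent of $(M^\circ,\tilde M^\circ,M-\tilde M)$. Since $r_{k+1-n}\ge0$, its density $p_\zeta$ is at most $1/b_{k,n}$.

The signs of $M$ and $\tilde M$ differ exactly when $|M+\tilde M|<|M-\tilde M|$. This says that $\zeta$ lies in the interval $I$ of length $|M-\tilde M|$ centered at $-(M^\circ+\tilde M^\circ)/2$. By exchangeability,

$$\bar a_{k,n}-a_{k,n}=\frac{b_{k,n}^2}{2}\,\mathbb E\int_Ip_\zeta\ \le\ b_{k,n}\,\mathbb E|M-\tilde M|.\tag{8}$$

We have $\|\xi_l-\tilde\xi_l\|_{L^2}^2\le2e_{k-l}$ and $\|X_{k-n}-\tilde X_{k-n}\|_{L^2}^2/q_k\le CR^{-2n}e_{k-n}$. Using (7), Lemma 4 and $\lambda_2>R^{-3}$, we get

$$\|M-\tilde M\|_{L^2}\le C\sum_{l\le n}R^{-l}\sqrt{e_{k-l}}\le CR^{n/2}\varepsilon_k\sqrt{1-\rho}.\tag{9}$$

Substituting into (8) finishes the proof. ∎

### B.3 Completion of the Proof

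**Step 1. Convergence.** Let $\Phi_k=e_k/\mu_k$, which lies in $[0,1-\rho]$ by (7). Integrate the partial derivatives of $K_k$ along the segment from $(r_0,\dots,r_k)$ to $(1,\dots,1)$. Since $1-r_{k+1-n}\le e_{k-n}$, this gives $\Phi_k\le\sum_nw_{k,n}\Phi_{k-n}$. Lemma 1(a), applied to $-\Phi_k$, proves convergence.

**Step 2. Lower bound.** Let $\rho\ge0$. The partial derivatives are then nondecreasing along the segment, and convexity gives $1-r_{k+1-n}\ge g'(K_{k-n})e_{k-n}$. Thus

$$e_k\ge\sum_na'_{k,n}e_{k-n},\qquad a'_{k,n}:=a_{k,n}\,g'(K_{k-n}).$$

By (7) and Lemmas 3 and 4,

$$\bar a_{k,n}\sqrt{e_{k-n}}\le C\beta^n\varepsilon_k\sqrt{1-\rho}.\tag{10}$$

Combining this with Lemma 5 gives $\bar a_{k,n}-a'_{k,n}\le C\min\{\lambda_1^n,\ \varepsilon_k\sqrt{1-\rho}\}$.

Choose $\delta\in(0,1)$ with $\lambda_1^{1-\delta}<\lambda_2$, and use $\min(s,t)\le s^{1-\delta}t^\delta$. Then

$$\Phi_k\ge\sum_nw_{k,n}\Phi_{k-n}-C\varepsilon_k^\delta(1-\rho)^{1+\delta/2}.$$

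Since $\Phi_{-1}=1-\rho$ and $\sum_k\varepsilon_k^\delta<\infty$, induction gives

$$\Phi_k\ge(1-\rho)\big(1-C(1-\rho)^{\delta/2}\big).$$

This proves the lower bound on some interval $[\rho_0,1]$ with $\rho_0<1$. For $\rho<\rho_0$, use $\Phi_k(\rho)\ge\Phi_k(\rho_0)$, which follows from (7).

**Step 3. Small $\alpha$.** Put $\varsigma^2=\sum_nb_n^2=\alpha^2/(R^2-1)$. The norm comparison in Lemma 2 gives $1\le\varsigma^2\le2$, so $R\to1$ as $\alpha\to0$.

Realize $S_n$ as $\varsigma B(1-R^{-2n})$ for a Brownian motion $B$. The mesh of this grid tends to zero. Since $\mathbb E(\max_{[0,1]}B)^2=1$, we get $\varsigma\to1$. Also $R^{-2T}$ converges to an arcsine variable $\tau$. For $u>0$, it follows that

$$G(R^{2u-2})=\frac{\alpha^2\,\mathbb E[1-R^{-2uT}]}{R^{2u}-1}\longrightarrow\frac{1-\mathbb E\tau^u}{u},\qquad\mathbb E\tau^u=\frac{\Gamma(u+1/2)}{\sqrt\pi\,\Gamma(u+1)}.$$

The limit decreases strictly from $2\log2$ at $u=0^+$ to $1/2$ at $u=1$, and it equals $1$ at $u=\kappa$. Hence $\lambda=R^{2\kappa-2+o(1)}$, where $R^2=1+\alpha^2+o(\alpha^2)$. ∎

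## C Proof of Theorem 2

### C.1 Lemmas

**Lemma 6.** *For each $n$ there is $\kappa_n>0$, independent of $\rho$, such that $(\bar a_{k,n}-a_{k,n})/\varepsilon_k\to\kappa_n\sqrt{\Phi(\rho)}$.*

*Proof.* Write $\tilde\xi_l=r\xi_l+\sqrt{1-r^2}\,\xi'_l$, where $r=r_{k+1-l}$ and $(\xi'_l)$ is an independent standard normal sequence. Theorem 1 and $g'(1)=1$ give $(1-r)/\mu_k\to\lambda^{-l}\Phi$ for each fixed $l$.

Both $S^k$ and $\tilde S^k$ converge uniformly to $S$, almost surely. For large $k$ they therefore share with $S$ its maximizer $T^-$ over $\{i<n\}$ and its maximizer $T^+$ over $\{i\ge n\}$. Hence

$$\frac{|M-\tilde M|}{\varepsilon_k}\longrightarrow\sqrt{2\Phi}\,\Big|\sum_{T^-<l\le T^+}b_l\lambda^{-l/2}\xi'_l\Big|\quad\text{almost surely}.$$

In (8), the interval $I$ shrinks to a random point that does not depend on $\rho$. The density $p_\zeta$ converges uniformly to that of $\mathcal N(0,b_n^2)$. Bound (9) gives uniform integrability, so we may pass to the limit in (8). ∎

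**Lemma 7.** *Let $F(\rho)=\sum_n\gamma_n\rho^n$ with summable $\gamma_n\ge0$, and let $\hat F_j$ be its eigenvalue in degree $j\ge1$.*

*(a) If $F(1)-F(\rho)\le C_1\sqrt{1-\rho}$ on $[0,1]$, then $\hat F_j\le Cj^{-D}$.*

*(b) If in addition $F(1)-F(\rho)\ge c_1\sqrt{1-\rho}$ on $[0,1]$ and $F$ is $C_1$-Lipschitz on $[-1,0]$, then $\hat F_j\ge cj^{-D}$.*

*Here $c,C$ depend only on $c_1,C_1,D$.*

*Proof.* The degree-$j$ eigenvalue $E_{n,j}$ of $\rho^n$ vanishes unless $n-j$ is even and nonnegative. In that case [18],

$$E_{n,j}=\frac{\Gamma(D/2)\,n!}{2^n\big(\frac{n-j}2\big)!\,\Gamma\big(\frac{n+j+D}2\big)}\asymp n^{1-D/2}\,2^{-n}\binom n{(n-j)/2}.$$

Standard binomial estimates give

$$E_{n,j}\le Cn^{(1-D)/2}e^{-j^2/(Cn)}\le Cj^{1-D}\min(1,n/j^2).$$

They also give $E_{n,j}\ge cn^{(1-D)/2}$ when $n\ge j^2$ and $n-j$ is even.

For $B\ge1$ we have $1-(1-1/B)^n\asymp\min(1,n/B)$. The hypothesis of (a) therefore implies

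$$\sum_n\gamma_n\min(1,n/B)\le CB^{-1/2}.\tag{11}$$

Taking $B=j^2$ proves (a).

For (b), the sums of $\gamma_n(1-\rho^n)$ over even and over odd $n$ equal

$$\tfrac12[F(1)-F(\rho)]\pm\tfrac12[F(-1)-F(-\rho)].$$

The second bracket is $O(1-\rho)$. For large $B$, each parity class thus contributes at least $cB^{-1/2}$ to the sum in (11).

Take $B=j^2/\delta$ with $\delta$ small. Applying (11) at $\delta B$ and at $B/\delta$ shows that the terms outside $[\delta B,B/\delta]$ contribute at most $C\sqrt\delta\,B^{-1/2}$. For a fixed small $\delta$, each parity class therefore has mass at least $c/j$ in $[j^2,j^2/\delta^2]$. The lower bound on $E_{n,j}$ proves (b). ∎

### C.2 Completion of the Proof

**Step 1. The diagonal.** By (3) and Lemma 1(b),

$$\Theta_k(1)\to\frac{h(1)G(1)}{1-G(1)}.$$

Thus $\Theta_k(1)\asymp1$ for $k\ge1$.

**Step 2. Upper bounds and the limit.** Put $y_k=(\Theta_k(1)-\Theta_k(\rho))/\varepsilon_k$. Subtracting (3) from its value at $\rho=1$ gives

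$$y_k=u_k+\sum_{n\le k}a'_{k,n}\frac{\varepsilon_{k-n}}{\varepsilon_k}\,y_{k-n},$$

where

$$\varepsilon_ku_k=\sum_{n\le k}(\bar a_{k,n}-a_{k,n})\big[h(1)+\Theta_{k-n}(1)\big]+\sum_{n\le k}a_{k,n}\big[h(1)-h(K_{k-n})+(1-g'(K_{k-n}))\Theta_{k-n}(1)\big].$$

All summands are nonnegative. By Lemma 5 and (10), the $n$-th summands are at most $C\beta^n\varepsilon_k\sqrt{1-\rho}$. After division by $\varepsilon_k$, each converges to a $\rho$-independent multiple of $\sqrt\Phi$, by Lemma 6 and Theorem 1. Hence $u_k\le C\sqrt{1-\rho}$, and $u_k$ converges to a positive constant times $\sqrt\Phi$.

The weights in the recursion for $y_k$ are at most $\bar a_{k,n}\varepsilon_{k-n}/\varepsilon_k\le C\beta^n$, a bound that does not depend on $\rho$. Both the weights and $\bar a_{k,n}\varepsilon_{k-n}/\varepsilon_k$ converge to $\bar a_n\lambda^{-n/2}$. These limits sum to $G(\sqrt\lambda)<1$.

Lemma 1(b) and Step 1 now give $\Lambda_L\le C\sqrt{1-\rho}$ and $\Lambda_L\to C_*\sqrt\Phi$. Lemma 7(a), applied to $\overline\Omega_L/\varepsilon_L$, gives the upper bound on the eigenvalues.

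**Step 3. Lower bounds.** By induction, $K_k$, $r_k$, $a_{k,n}$ and $\Theta_k$ are power series in $\rho$ with nonnegative coefficients. Write $\succeq$ for coefficientwise comparison. Define

$$\chi(z)=\mathbb P(X_{L-1}+s_Lz>0),\qquad\psi(r)=\mathbb E[\chi(Z)\chi(\tilde Z)],\qquad\Psi_L(\rho)=\psi(r_L(\rho)),$$

where $Z,\tilde Z$ are standard normals with correlation $r$.

In the Hermite expansion of $1_{\{X_L>0\}}$, keep only the terms that depend on $Z_L$ alone. This gives $a_{L,1}\succeq b_{L,1}^2\Psi_L$. The constant coefficient $h(K_{L-1}(0))$ is positive for every $L$ and tends to $h(1)$. The term $n=1$ of (3) therefore gives

$$\overline\Omega_L\succeq c\,\Psi_L.\tag{12}$$

The function $\chi$ is a mixture of indicators of half-lines, and it is nondecreasing. Its jump at $0$ is $\mathbb P(T_{L-1}=0)$, which is positive for every $L$ and bounded below by Lemma 2.

For $r\in[0,1]$, any fixed point separates $Z$ from $\tilde Z$ with probability at most $C\sqrt{1-r}$. The origin separates them with probability $\arccos(r)/\pi$. Hence

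$$\psi(1)-\psi(r)=\tfrac12\mathbb E\big(\chi(Z)-\chi(\tilde Z)\big)^2\asymp\sqrt{1-r}.$$

By convexity, also $\psi'(r)\le C/\sqrt{1-r}$.

We have $r_L\in[0,1]$. Theorem 1 and (7) give $1-r_L\asymp\mu_L(1-\rho)$ and $0\le r_L'\le C\mu_L$. Therefore $\Psi_L(1)-\Psi_L(\rho)\asymp\varepsilon_L\sqrt{1-\rho}$ on $[-1,1]$, and $\Psi_L$ is $C\varepsilon_L$-Lipschitz on $[-1,0]$.

With (12), this gives the lower bound on $1-\overline\Omega_L$. Lemma 7(b), applied to $\Psi_L/\varepsilon_L$, gives the lower bound on the eigenvalues for $j\ge1$. The degree-zero eigenvalue is at most $1$ and at least $c\,\psi(0)\ge c/4$. ∎

## D Proof of Theorem 3

Let $\|\cdot\|_L$ be the reproducing kernel Hilbert space norm of $\overline\Omega_L$, and put $k_x=\overline\Omega_L(x^\top\cdot)$. Theorem 2 gives $\|f^*\|_L^2\le C/\varepsilon_L$. It also shows that $\overline\Omega_L/\varepsilon_L$ dominates $c$ times the reproducing kernel of $\mathcal H$. That kernel is strictly positive definite, because $\mathcal H$ contains all smooth functions.

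The predictor is $\hat f_L(x)=w^\top y$, where $w$ minimizes

$$J(w)=\Big\|k_x-\sum_iw_ik_{x^{(i)}}\Big\|_L^2+\nu^2\varepsilon_L\|w\|^2.$$

Splitting the error into bias and variance bounds the left side of (4) by $CJ(w)/\varepsilon_L$.

Compare $w$ with the uniform weights on the $j$ nearest inputs. For each of these inputs, Theorem 2 gives

$$\|k_x-k_{x^{(i)}}\|_L^2=2\big(1-\overline\Omega_L(x^\top x^{(i)})\big)\le C\varepsilon_Ld_j(x).$$

By convexity, $J(w)\le C\varepsilon_L(d_j(x)+\nu^2/j)$. This proves (4).

For the limit, write $\hat f_L=\sum_iz_ik_{x^{(i)}}$ and set $u=\varepsilon_Lz$ and $u_0=\mathbf 1^\top z$. Then $\hat f_L(x)=u_0-\sum_iu_i\Lambda_L(x^\top x^{(i)})$, where

$$(\nu^2I-\mathbf\Lambda_L)u+u_0\mathbf 1=y,\qquad\mathbf 1^\top u=\varepsilon_Lu_0.$$

This system converges to (5). On $\mathbf 1^\perp$, the quadratic form $-\mathbf\Lambda_L$ equals that of the Gram matrix of $\overline\Omega_L/\varepsilon_L$, which is positive definite uniformly in $L$. Hence $-\mathbf\Lambda$ is positive definite on $\mathbf 1^\perp$. The system (5) is therefore nonsingular, and the solutions converge. ∎

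## E Proof of Proposition 2

We have $q_k\le(1+\alpha^2)^k$ and $|X_k-X_0|\le2\max_{j\le k}|\sum_{i=1}^js_iZ_i|$. Since $L\alpha^2\to0$, Doob's inequality gives $X_k-X_0\to0$ in $L^2$, uniformly for $k\le L$.

Thus $q_k\to1$, $K_k\to\hat\sigma(\rho)$, and $b_{k,n}/\alpha\to1$ for $n\le k$, all uniformly. Equation (3) first gives $\Theta_k=O(L\alpha^2)$, and then

$$\frac{\Theta_L}{L\alpha^2}=h(\hat\sigma(\rho))\,\frac{\mathbb E\min(T_L,\tilde T_L,L)}{L}+o(1).$$

Divide the reversed walks by $\alpha\sqrt L$. Their first $L$ steps converge to Brownian motions with correlation $g(\hat\sigma(\rho))$, independent of $(Z_0,\tilde Z_0)$. Their last steps diverge, with the signs of $Z_0$ and $\tilde Z_0$. Hence $T_L/L$ converges in law to $1$ on $\{Z_0>0\}$ and to $\tau$ on $\{Z_0<0\}$, jointly with the corresponding limit of $\tilde T_L/L$.

The sign patterns $(+,+)$ and $(-,-)$ each have probability $\hat\sigma'(\rho)/2$, and $\mathbb E\tau=1/2$. Therefore

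$$\frac{\mathbb E\min(T_L,\tilde T_L,L)}{L}\longrightarrow\frac12\Big(1+\hat\sigma'(\rho)\,\mathbb E\min(\tau,\tilde\tau)\Big).$$

This limit equals $3/4$ at $\rho=1$. Normalizing by the value at $\rho=1$ proves the proposition. ∎
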